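\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\begin{center}
{\Large Model-free integral observer without drift\\ for bounded asymmetric motions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} A finite-dimensional continuous observer is constructed that integrates a noisy signal any number of times, from known initial values, without a model of the motion or a second sensor. It also applies to the flat-earth strapdown navigation equations. A bounded motion is called asymmetric if no two of its limits under time shifts are displaced copies of each other. This condition is necessary and sufficient for robust recovery by finite-memory estimators tailored to the motion. Under the same condition, the observer can be tuned to keep all the integrals, position included, within any prescribed tolerance for all time, provided that the known noise bound $\eps$ is small enough. The noise may be biased. For a dense trajectory in a hyperbolic basic set and a generic output map, the ultimate error of the $j$-fold integral is $O(\eps\log^j(1/\eps))$, and no estimator attains a better order uniformly over nearby output maps. In the repeated integration of such chaotic signals, stable linear time-invariant filters have an error floor, and attaining the optimal order uniformly requires a number of states that grows at least like a power of $1/\eps$.

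\section*{1. Introduction}

An inertial navigation system computes attitude, velocity and position by integrating gyroscope and accelerometer signals. Any sensor bias is integrated as well, so the error grows with time. The usual remedy is an external position reference. This paper asks for which motions the measured signal itself is enough to stop the drift, and what accuracy can then be reached.

The corresponding problem for derivatives is well understood. Robust exact differentiators exist for every order [3], and optimal ones were recently constructed in [4]. For integrals, Wang and Shirinzadeh [1] proposed a nonlinear observer intended to give up to two integrals with almost no drift, assuming that the integrals are bounded and their initial values are known. A linear version was applied to aircraft navigation in [2].

However, boundedness alone cannot remove the drift of the last integral. Let $p$ be bounded, and let $p^{(m)}$ be measured with an error of at most $\eps$. The Landau--Kolmogorov inequality determines the $j$-fold integral up to $O(\eps^{1-j/m})$, which says nothing for $j=m$. Indeed, let $b$ be a smooth bump of height one supported in $[1,2]$. The motions $p=0$ and $p=b(\sigma t)$ have the same initial values, and for small $\sigma$ the noise can hide the difference between their signals. Some other property of the motion must be used.

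In robotics, drift is corrected by loop closure, that is, by recognizing a place visited before. Covariance bounds are known when external landmarks are observed [5]. FootSLAM [6] and ActionSLAM [7] showed experimentally that a pedestrian can close loops using body-worn inertial sensors. They are the closest precedents for the idea used here. Learned inertial odometry [8] also exploits patterns in the signal, but it is trained with reference positions. To the author's knowledge, these methods come with no worst-case guarantee on an infinite horizon, and the best attainable accuracy has not been determined.

Several tools are borrowed from observer theory and dynamics. Encoding the past of a signal by stable linear filters is the principle of Kazantzis--Kravaris/Luenberger observers [9]. Storing values with guaranteed radii is a set-membership technique [10]. The genericity argument follows the embedding theorems of [11, 12]. Recovering a function from its derivative along a flow is the subject of the Gottschalk--Hedlund theorem [13] and of Liv\v{s}ic theory. A quantitative Liv\v{s}ic theorem, based on shadowing and on long separated orbits, is proved in [14]. In that theory the flow and its state are given, whereas here both are unknown.

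This paper presents an observer that builds a table of its own past estimates, indexed by the recent shape of the signal. The results are as follows.

\begin{itemize}
\item A bounded motion with a uniformly continuous signal can be recovered by tailored finite-memory estimators exactly when it is asymmetric. For every such motion, the model-free observer attains any prescribed accuracy for all $t\ge0$ under sufficiently small noise (Theorem 1). For strapdown navigation this includes heading and position.
\item For dense trajectories in hyperbolic basic sets with generic output maps, a tuning that uses only an amplitude bound and $\eps$ gives the ultimate error $O(\eps\log^j(1/\eps))$ (Theorem 2). The values $j=1,2,3$ correspond to attitude, velocity and position in strapdown navigation. These orders are locally minimax, even among estimators that know the flow and its whole trajectory (Theorem 3).
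\item In the repeated integration of these chaotic signals, stable linear time-invariant filters fail even without noise (Theorem 3). Observers of bounded dimension cannot reach the optimal order uniformly over nearby output maps (Theorem 4).
\end{itemize}

Section 2 contains the definitions and the quoted results. The observer is given in Section 3, and its dependence on the noise is analysed in Section 4. Section 5 treats the number of states and an example. Section 6 concludes.

\section*{2. Preliminaries and background}

Two systems of the form $\dot\xi_j=F_j(\xi,a)$, $j=1,\dots,m$, are treated together. The \emph{integral chain}, with a scalar or vector signal $a$, is
\begin{equation}\label{chain}
\dot\xi_1=a,\qquad \dot\xi_j=\xi_{j-1},\quad j=2,\dots,m .
\end{equation}
The \emph{strapdown system} has $m=3$, $\xi=(R,v,p)\in SO(3)\times\R^3\times\R^3$, $a=(\omega,\alpha)\in\R^6$ and
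\begin{equation}\label{ins}
\dot R=R[\omega],\qquad \dot v=R\alpha+g,\qquad \dot p=v .
\end{equation}
Here $[\omega]$ is the cross-product matrix and $g\ne0$ is constant. In both systems $\xi_m$ is called the position, and a solution $(\xi,a)$ is called a motion. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $[u]_+=\max(u,0)$ for real $u$.

\emph{Assumption 1:} The signal $a$ is uniformly continuous on $[0,\infty)$, and $\sup|a|<B-1$, $\sup|\xi_j|<B$ for a known $B\ge2$. The measurement is $y=a+d$, where $d$ is measurable and $|d|\le\eps\le1$. The bound $\eps>0$ and the initial state $\xi(0)$ are known.

\emph{Remark 1:} For any estimate $x$, with the convention $x_0-\xi_0=0$,
\begin{equation}\label{onesided}
\langle x_j-\xi_j,\,F_j(x,y)-F_j(\xi,a)\rangle\le B|x_j-\xi_j|\,(\eps+|x_{j-1}-\xi_{j-1}|).
\end{equation}
This is clear for (\ref{chain}). For (\ref{ins}), $x_1$ may be any $3\times3$ matrix. The first two differences of $F_j$ are $(x_1-R)[y_\omega]+R[d_\omega]$ and $(x_1-R)y_\alpha+Rd_\alpha$, and $(x_1-R)[y_\omega]$ is orthogonal to $x_1-R$.

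\emph{Definition 1:} A \emph{limit motion} is a locally uniform limit on $\R$ of shifts $(\xi,a)(t_\nu+\cdot)$ with $t_\nu\to\infty$. A \emph{displacement} of (\ref{chain}) adds a constant to $\xi_m$. A displacement of (\ref{ins}) is a map $(R,v,p)\mapsto(QR,Qv,Qp+b)$ with $Q\in SO(3)$ and $Qg=g$. The motion is \emph{asymmetric} if no displacement other than the identity maps a limit motion to a limit motion.

Displacements leave the signal unchanged, and only the identity fixes a state. By the Arzel\`a--Ascoli theorem, the limit motions form a nonempty compact shift-invariant set of solutions.

\emph{Definition 2:} The motion is \emph{recoverable with finite memory} if, for each $\eta>0$, there are $T,\eps>0$ and a map $G$ such that
\[
\big|G_j\big(y(t-\cdot)|_{[0,T]}\big)-\xi_j(t)\big|\le\eta
\]
for all $j$, all $t\ge T$ and all noises bounded by $\eps$.

The map $G$ may be designed with full knowledge of the motion. Such a map is defined by any robust time-invariant observer that can be switched on at an arbitrary instant, from a fixed state, and has accuracy $\eta$ after a fixed time.

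The next assumption is not needed for Theorem 1. The objects in it are unknown to the observer.

\emph{Assumption 2:} The motion is generated by a bounded solution $\theta(t)$, $t\ge0$, of $\dot\theta=f(\theta)$, where $f$ is smooth on $\R^n$. Let $\phi_t$ be the flow, $X$ the derivative along $f$, and $K$ the $\omega$-limit set of this solution. The position is $\xi_m=P(\theta)$, and for (\ref{ins}) the attitude is $R=\mathcal R(\theta)$. The \emph{output map}, $P$ or $(\mathcal R,P)$, is smooth on a compact smooth domain $U$ whose interior contains the closure of the trajectory.

Then $a=h(\theta)$ with $h$ smooth. For (\ref{chain}), $h=X^mP$. For (\ref{ins}), $[\omega]=\mathcal R^TX\mathcal R$ and $\alpha=\mathcal R^T(X^2P-g)$. The limit motions are those generated by the points of $K$. We cut off $f$ outside $U$ so that it has compact support, and let the integer $L\ge1$ be a Lipschitz constant of $f$. Norms of output maps are taken on $U$.

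\emph{Definition 3:} The output map is \emph{distinguishing} if different points $\theta\in K$ have different past signals $s\mapsto h(\phi_{-s}\theta)$, $s\ge0$. It is \emph{observable} if, in addition, $D(h\circ\phi_{-s})(\theta)v$ does not vanish identically in $s\ge0$ for any $\theta\in K$ and $v\in\R^n\setminus\{0\}$.

\emph{Definition 4:} A set $K_0\subset K$ is \emph{connecting} if there are $C_0,\chi,T_0>0$ such that, for all $b,b'\in K_0$, some $q\in K$ and $|\sigma|\le T_0$ satisfy
\begin{equation}\label{connect}
|\phi_{-t}q-\phi_{-t}b|\le C_0e^{-\chi t},\qquad |\phi_{\sigma+t}q-\phi_tb'|\le C_0e^{-\chi t},\qquad t\ge0 .
\end{equation}

A \emph{basic set} is a compact, locally maximal, transitive hyperbolic set without equilibria that is not a single periodic orbit. The following facts are standard consequences of the shadowing, stable manifold and Smale--Birkhoff theorems.

\emph{Proposition A [15, 16]:} A basic set $K$ is connecting and contains infinitely many periodic orbits. It also contains a horseshoe: a compact invariant set with a global cross-section, cut out by a transverse hypersurface, whose return map is Lipschitz and conjugate to the full shift on two symbols.

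A \emph{hyperbolic SRB measure} is an ergodic invariant probability measure that has a positive Lyapunov exponent, no zero exponent except in the flow direction, and absolutely continuous conditional measures on unstable manifolds.

\emph{Proposition B [17, 18]:} If $K$ is the support of a hyperbolic SRB measure $\mu$, then $K$ contains a compact connecting set of positive measure.

In fact, on a sufficiently small piece of a Pesin block, the local stable and unstable manifolds have uniform sizes and rates, and $W^u_{\rm loc}(b)$ meets $\phi_{[-1,1]}W^s_{\rm loc}(b')$ for all $b,b'$ [17]. The conditional densities are positive [18, Corollary 6.1.4], so $W^u(b)\subset K$ for almost every $b$. On a compact set of such $b$, the intersection point serves as $q$.

We also use the uniqueness of moments: if $\varphi$ is continuous, $|\varphi(s)|\le Ce^{Ls}$ and $\int_0^\infty e^{-is}\varphi(s)\,ds=0$ for all integers $i>L$, then $\varphi=0$. This follows from the Weierstrass theorem in the variable $e^{-s}$. The letters $c,C$ denote positive constants independent of $\eps$ and of the noise.

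\section*{3. Nonlinear integral observer without drift}

The parameters are an integer $\ell\ge1$, a cell size $\delta$ and a tolerance $\eta$, with $\eps\le\delta\le\eta\le1$. The first part of the observer is the filter bank
\begin{equation}\label{bank}
\dot z_i=i\,(y-z_i),\qquad z_i(0)=0,\qquad i=1,\dots,\ell .
\end{equation}
Write $\|z\|=\max_i|z_i|$, and let $z^0$ be the response to the noise-free signal. Then
\begin{equation}\label{zb}
\|z\|,\|z^0\|\le B,\qquad \|z-z^0\|\le\eps,\qquad \|\dot z^0\|\le2\ell B .
\end{equation}
Let $Z$ be a maximal $\delta/2$-separated subset of $\{\|z\|\le B\}$. With $\sat u=\min(1,[u]_+)$, the activation of the cell $\zeta\in Z$ is
\[
\psi_\zeta(t)=\sat(t-\ell)\,\sat\big(4-\|z(t)-\zeta\|/\delta\big).
\]
Each estimate $x_j$ has an error radius $r_j$, and each cell stores a value $\bar x_{j\zeta}$ with a radius $\bar r_{j\zeta}$. With $r_0=0$, they obey
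\begin{equation}\label{obs}
\begin{aligned}
\dot x_j&=F_j(x,y)+\sum_{\zeta}\lambda_{j\zeta}(\bar x_{j\zeta}-x_j), &
\dot{\bar x}_{j\zeta}&=\bar\lambda_{j\zeta}(x_j-\bar x_{j\zeta}),\\
\dot r_j&=B(\eps+r_{j-1})+\sum_{\zeta}\lambda_{j\zeta}(\bar r_{j\zeta}-r_j), &
\dot{\bar r}_{j\zeta}&=\bar\lambda_{j\zeta}(r_j+\eta-\bar r_{j\zeta}),\\
\lambda_{j\zeta}&=k\psi_\zeta\,[r_j-\bar r_{j\zeta}]_+, &
\bar\lambda_{j\zeta}&=k\psi_\zeta\,[\bar r_{j\zeta}-r_j-\eta]_+ .
\end{aligned}
\end{equation}
The gain is $k=\tau^{-2}$, where $\tau=\delta/(4\ell A)$ and $A=B(B+2)$. The initial values are $x=\xi(0)$, $r_j=0$, $\bar x_{j\zeta}=0$ and $\bar r_{j\zeta}=B$. Thus an active cell is read when it is more accurate than the running estimate, and it is overwritten when it is less accurate by more than $\eta$.

The parameters are said to \emph{match} the motion if, for all $s,t\ge\ell$,
\begin{equation}\label{match}
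\|z^0(t)-z^0(s)\|\le10\delta\quad\Longrightarrow\quad \max_j|\xi_j(t)-\xi_j(s)|\le\eta .
\end{equation}
This property is preserved when $\ell$ is increased or $\delta$ is decreased.

\bigskip
\emph{Theorem 1:} Let Assumption 1 hold for (\ref{chain}) or (\ref{ins}).

(i) Suppose that (\ref{match}) holds and $\eps(1+B(\ell+1))^m\le1$. Then the solution of (\ref{bank}), (\ref{obs}) exists for all $t\ge0$ and satisfies $|x_j-\xi_j|\le r_j$. Moreover,
\begin{equation}\label{revisit}
r_j(t)\le r_j(s)+2\eta\quad\text{if }\ \ell+1\le s\le t\ \text{ and }\ \|z^0(t)-z^0(s)\|\le\delta/2 .
\end{equation}

(ii) The following are equivalent: (a) the motion is asymmetric; (b) for each $\eta>0$, (\ref{match}) holds for all sufficiently large $\ell$ and small $\delta$; (c) the motion is recoverable with finite memory.

(iii) Let the motion be asymmetric, let $\eta\in(0,1]$, and choose $\ell$ and $\delta\le\eta$ as in (b). There is $\eps_0>0$, depending on the motion and the parameters, such that for $\eps\le\eps_0$ and every admissible noise
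\[
|x_j(t)-\xi_j(t)|\le r_j(t)\le3\eta,\qquad t\ge0,\quad j=1,\dots,m .
\]

\emph{Proof:} \emph{1) Existence and growth.} The equations for the radii are locally Lipschitz, do not involve $x$ or $\bar x$, and preserve nonnegativity. Each $\bar r_{j\zeta}$ is nonincreasing, and $\dot r_j\le B(\eps+r_{j-1})$. Hence the radii exist for all time. So do $x$ and $\bar x$, whose equations are affine with locally bounded coefficients.

Put $M(t)=\max_j(1+r_j(t)/\eps)^{1/j}$. Integration and induction on $j$ give $\eps+r_j(s+t)\le\eps(M(s)+Bt)^j$. Therefore
\begin{equation}\label{growth}
M(0)=1,\qquad M(s+t)\le M(s)+Bt,\qquad r_j\le\eps M^j .
\end{equation}
In particular, $r_j\le1$ on $[0,\ell+1]$. At every later time some $\psi_\zeta$ equals one, so
\[
\dot r_j\le B(\eps+r_{j-1})-k[r_j-B]_+^2 .
\]
Since $k>A$, induction on $j$ shows that $r_j\le B+1$ and $B(\eps+r_{j-1})\le A$ at all times.

\emph{2) The radii bound the errors.} Fix $j$, and assume $|x_{j-1}-\xi_{j-1}|\le r_{j-1}$. Let $S_\zeta=\{s:\psi_\zeta(s)>0\}$. For $s,t\in S_\zeta$ we have $\|z^0(t)-z^0(s)\|\le8\delta+2\eps$, so $|\xi_j(t)-\xi_j(s)|\le\eta$ by (\ref{match}). For $s\in S_\zeta$ define
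\[
e(t)=\big[|x_j(t)-\xi_j(t)|-r_j(t)\big]_+,\qquad
e_{\zeta,s}(t)=\big[|\bar x_{j\zeta}(t)-\xi_j(s)|-\bar r_{j\zeta}(t)\big]_+ .
\]
Let $e_\zeta=\sup_{s\in S_\zeta}e_{\zeta,s}$, with $e_\zeta=0$ if $S_\zeta$ is empty. All these functions vanish at $t=0$. The rates $\lambda_{j\zeta},\bar\lambda_{j\zeta}$ vanish unless $t\in S_\zeta$. Hence (\ref{onesided}) and the Cauchy--Schwarz inequality give, almost everywhere on the sets where $e$ and $e_{\zeta,s}$ are respectively positive,
\begin{align*}
\dot e&\le\sum_\zeta\lambda_{j\zeta}\big(|\bar x_{j\zeta}-\xi_j(t)|-\bar r_{j\zeta}-e\big)\le\sum_\zeta\lambda_{j\zeta}e_\zeta,\\
\dot e_{\zeta,s}&\le\bar\lambda_{j\zeta}\big(|x_j-\xi_j(s)|-r_j-\eta-e_{\zeta,s}\big)\le\bar\lambda_{j\zeta}\,e .
\end{align*}
Integrate, take the supremum over $s$, and apply Gronwall's inequality to $e+\sum_\zeta e_\zeta$. This gives $e=0$.

\emph{3) Revisits.} If $\dot u\le A-k[u]_+^2$ on $[0,\tau]$, comparison with the supersolution $\sqrt{A/k}+1/(kt)$ gives
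\begin{equation}\label{ric}
u(\tau)\le(\sqrt A+1)\tau\le A\tau .
\end{equation}
Let $s,t$ be as in (\ref{revisit}). If $t\le s+2\tau$, the claim follows from $\dot r_j\le A$. Otherwise choose $\zeta\in Z$ within $\delta/2$ of $z^0(s)$. On $[s,s+\tau]$ and on $[t-\tau,t]$, (\ref{zb}) gives $\|z-\zeta\|\le\delta+2\ell B\tau+\eps\le3\delta$, so $\psi_\zeta=1$.

On the first interval, apply (\ref{ric}) to $u=\bar r_{j\zeta}-r_j(s)-A\tau-\eta$. On the second, apply it to $u=r_j-\bar r_{j\zeta}(s+\tau)$, using that $\bar r_{j\zeta}$ is nonincreasing. We obtain
\[
r_j(t)\le\bar r_{j\zeta}(s+\tau)+A\tau\le r_j(s)+\eta+3A\tau\le r_j(s)+2\eta .
\]
This proves (i).

\emph{4) (a) implies (b).} Suppose that, for some $\eta$, (\ref{match}) fails for $(\ell,\delta)=(\nu,1/\nu)$ at times $s_\nu,t_\nu\ge\nu$, for every $\nu$. A subsequence gives two limit motions $(\xi',a')$ and $(\xi'',a'')$ with $\xi'(0)\ne\xi''(0)$ and
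\[
\int_0^\infty e^{-is}\big(a'(-s)-a''(-s)\big)\,ds=0,\qquad i=1,2,\dots
\]
Hence $a'=a''$ on $(-\infty,0]$. On this half-line the two motions differ by a fixed displacement $\Gamma$, for the following reasons. For (\ref{chain}), $\xi''_m-\xi'_m$ is a bounded polynomial, hence a constant. For (\ref{ins}), $Q=R''R'^T$ is constant, and the bounded function $p''-Qp'$ has the constant second derivative $g-Qg$. Thus $Qg=g$ and $p''-Qp'$ is constant.

Since $\xi'(0)\ne\xi''(0)$, $\Gamma$ is not the identity. Shift both motions along a sequence tending to $-\infty$ and pass to the limit. This gives two limit motions related by $\Gamma$ on all of $\R$, contrary to (a).

\emph{5) (b) implies (c), and (c) implies (a).} Assume (\ref{match}), and choose $T\ge\ell$ and $\eps$ with $\eps+Be^{-T}\le5\delta$. The vector with components $\int_0^Tie^{-is}y(t-s)\,ds$ is within $5\delta$ of $z^0(t)$. Let $G$ return $\xi(t')$ for any $t'\ge\ell$ such that $z^0(t')$ is within $5\delta$ of this vector. Its error is at most $\eta$.

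Now assume (c), and let $s_\nu,t_\nu$ generate two limit motions related by a displacement. Their signals coincide. For large $\nu$, the noise-free window ending at $s_\nu$ is therefore an admissible noisy window ending at $t_\nu$. Hence $|\xi_j(s_\nu)-\xi_j(t_\nu)|\le2\eta$. As $\eta$ is arbitrary, the displacement fixes a state and is the identity.

\emph{6) Proof of (iii).} The set $z^0([\ell+1,\infty))$ is totally bounded. So there is $T\ge\ell+1$ such that $z^0([\ell+1,T])$ is $\delta/2$-dense in it. Take $\eps_0=\min\{\delta,\eta(1+BT)^{-m}\}$. By (\ref{growth}), $r_j\le\eta$ on $[0,T]$. By (\ref{revisit}), $r_j\le3\eta$ afterwards. $\blacksquare$

\bigskip
It remains to see how often asymmetry holds. The embedding theorems [11, 12] do not apply directly, because $X^mP$ is not a generic function: it vanishes at every equilibrium and has zero mean on every periodic orbit. Their method can nevertheless be adapted.

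\emph{Lemma 1:} Let Assumption 2 hold, with $\mathcal R$ fixed in case (\ref{ins}).

a) If $K$ contains at most one equilibrium, the output map is distinguishing for a residual set of $P\in C^\infty(U)$.

b) If $K$ contains no equilibrium, it is observable for a residual set of $P$.

\emph{Proof:} Let $h^1$ be the first component of $a$ in (\ref{chain}), or of $\alpha$ in (\ref{ins}). It is affine in $P$. At a point where $f\ne0$, the germ of $h^1$ can be changed arbitrarily by changing $P$ in an arbitrarily small neighbourhood. To do so, integrate the required change along the flow in a flow box, and multiply by a cutoff.

Take $\theta\ne\theta'$ in $K$, labelled so that $f(\theta)\ne0$. Choose small times $s_1,\dots,s_{2n+1}>0$ such that the points $\phi_{-s_i}\theta$ differ from one another and from all the points $\phi_{-s_{i'}}\theta'$. This is possible because each choice excludes only finitely many later values. Put
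\[
\Psi_i(\theta,\theta';P)=h^1(\phi_{-s_i}\theta)-h^1(\phi_{-s_i}\theta'),\qquad i=1,\dots,2n+1 .
\]
There is a $(2n+1)$-dimensional space $V$ of changes of $P$ on which the linear part of $\Psi$ is invertible. It stays invertible on a compact neighbourhood $W\subset\R^{2n}$ of the pair.

For any $P$, the elements $\pi\in V$ for which $\Psi(\cdot\,;P+\pi)$ has a zero in $W$ form a smooth image of $W$. This is a null set in $V$. So the maps $P$ for which $\Psi$ has no zero in $W$ form an open dense set. Countably many sets $W$ cover all the pairs, which proves a).

For b), repeat the argument with $\Psi_i=D(h^1\circ\phi_{-s_i})(\theta)v$ on the $(2n-1)$-dimensional manifold of pairs $(\theta,v)$ with $|v|=1$. $\blacksquare$

\emph{Remark 2:} Asymmetry is shown to be necessary only for finite-memory estimators. An observer that retains its initial value may also handle some symmetric motions. If derivatives of $a$ are wanted as well, as in [1], a differentiator [3, 4] can be run in parallel.

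\bigskip
\emph{Corollary 1:} Under Assumption 1, Theorem 1(iii) applies to the following types of motion.

\emph{i. Outputs of unknown dynamical systems.} Assumption 2 holds and the output map is distinguishing. This is generic if $K$ contains at most one equilibrium.

\emph{ii. Uniformly recurrent motions.} The shifts of each limit motion are dense among the limit motions, as for an almost periodic motion. In case (\ref{ins}), it is also required that the set of limit positions is not invariant under a nontrivial rotation about a vertical axis.

\emph{iii. Arbitrary travel on an unknown track.} The position stays in a compact set $\mathcal T$, the speed is bounded away from zero, and $\mathcal T\cap\Gamma\mathcal T$ contains no arc for any displacement $\Gamma\ne\mathrm{id}$. For (\ref{chain}), an ellipse is an example.

\emph{Proof:} Let $\Gamma$ relate two limit motions. In case i they have the same signal, so they come from the same point of $K$, and $\Gamma=\mathrm{id}$. In case ii the positions of every limit motion are dense in the same compact set, which $\Gamma$ must preserve. Then $\Gamma$ fixes the circumcentre of this set, so it is the identity or a rotation about a vertical axis. In case iii the second motion is a nonconstant path in $\mathcal T\cap\Gamma\mathcal T$, so $\Gamma=\mathrm{id}$. $\blacksquare$

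\section*{4. Robustness analysis of the integral observer}

Theorem 1(iii) gives no rate in $\eps$, because the first visit to a cell may come very late. However, a cell retains the best estimate it has ever received. A chaotic trajectory eventually travels from near its starting point to each cell in a time of order $\log(1/\eps)$. To exploit this, choose
\begin{equation}\label{tune}
\ell=\lceil\log(1/\eps)\rceil,\qquad \delta=\eps,\qquad \eta=\ell\eps .
\end{equation}
The design now depends on $B$ and $\eps$ only.

\bigskip
\emph{Theorem 2:} Let Assumptions 1 and 2 hold for (\ref{chain}) or (\ref{ins}), with $\theta(0)\in K$ and an observable output map. Use the tuning (\ref{tune}).

(i) If $K$ is a basic set, there is $C$ such that, for each sufficiently small $\eps$, there is a finite $t_s$ with
\begin{equation}\label{rate}
|x_j(t)-\xi_j(t)|\le r_j(t)\le C\eps\log^j(1/\eps),\qquad j=1,\dots,m,
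\end{equation}
for all $t\ge t_s$ and all admissible noises. The constant $C$, the range of $\eps$ and the time $t_s$ can be chosen uniformly over a $C^{m+1}$-neighbourhood of the output map.

(ii) If $K$ is the support of a hyperbolic SRB measure $\mu$, then, for $\mu$-almost every $\theta(0)$, (\ref{rate}) holds on a set of times whose density tends to one as $\eps\to0$. This set does not depend on the noise.

\emph{Proof:} \emph{1) The filter bank determines the state.} Extend $h$ to $\R^n$ by a fixed cutoff equal to one near $K$, and put
\[
E_i(\theta)=\int_0^\infty ie^{-is}h(\phi_{-s}\theta)\,ds .
\]
Since the trajectory lies in $K$, $|z_i^0(t)-E_i(\theta(t))|\le Be^{-t}$. As $h$ is bounded and Lipschitz, $|h(\phi_{-s}\theta)-h(\phi_{-s}\theta')|\le Ce^{s/2}|\theta-\theta'|^{1/(2L)}$. Hence, uniformly in $i\ge1$,
\begin{equation}\label{holder}
|E_i(\theta)-E_i(\theta')|\le C|\theta-\theta'|^{1/(2L)} .
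\end{equation}
For $i>L$, $E_i$ is of class $C^1$. We claim that, for some $\ell_0$ and $\Lambda$,
\begin{equation}\label{embed}
|\theta-\theta'|\le\Lambda\max_{L<i\le\ell_0}|E_i(\theta)-E_i(\theta')|,\qquad\theta,\theta'\in K .
\end{equation}
Otherwise there is a convergent sequence of pairs of distinct points along which $|E_i(\theta)-E_i(\theta')|/|\theta-\theta'|\to0$ for every $i>L$. If the two limits differ, they have the same past signal by the uniqueness of moments. If they coincide, a limiting unit direction $v$ satisfies $DE_i(\theta)v=0$ for all $i>L$, so $D(h\circ\phi_{-s})(\theta)v\equiv0$. Both cases contradict observability.

A $C^{m+1}$-small change of the output map changes each $E_i$, $L<i\le\ell_0$, by a function with a small Lipschitz constant. So (\ref{embed}) persists with $2\Lambda$, and the estimates below are uniform on a neighbourhood.

\emph{2) Matching and revisits.} Let $\eps$ be small, so that $\ell\ge\ell_0$. If $s,t\ge\ell$ and $\|z^0(t)-z^0(s)\|\le10\eps$, then (\ref{embed}) gives $|\theta(t)-\theta(s)|\le2\Lambda(10+2B)\eps$. Hence $|\xi_j(t)-\xi_j(s)|\le C\eps\le\eta$. Thus (\ref{match}) holds, and Theorem 1(i) applies for small $\eps$.

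Put $\rho=\eps^{4L}$. If $s,t\ge2\ell$ and $|\theta(t)-\theta(s)|\le\rho$, then (\ref{holder}) gives $\|z^0(t)-z^0(s)\|\le C\eps^2\le\delta/2$. Since $M^j+2\ell\le(M+2\ell)^j$ for $M\ge1$, (\ref{revisit}) yields
\begin{equation}\label{jump}
M(t)\le M(s)+2\ell\quad\text{if }\ 2\ell\le s\le t\ \text{ and }\ |\theta(t)-\theta(s)|\le\rho .
\end{equation}

\emph{3) Short routes.} Let $K_0$ be the connecting set from Proposition A or B. Put $T=(4L+1)\ell/\chi$. For small $\eps$ we have $T\ge T_0$ and $C_0e^{-\chi T}\le\rho/4$. Define $K_T=\phi_{[T,2T]}K_0$, and suppose that
\begin{equation}\label{visit}
\theta(2\ell+T_1)\in K_0\quad\text{for some }T_1\in[T,2T].
\end{equation}
Choose a finite $\rho/2$-dense subset of $K_T$. Write one of its points as $\theta'=\phi_{T_2}b'$, with $b'\in K_0$ and $T_2\in[T,2T]$. Apply (\ref{connect}) to $b=\theta(2\ell+T_1)$ and $b'$. The point $\phi_{-T_1}q\in K$ is within $\rho/4$ of $\theta(2\ell)$. After the time $S=T_1+\sigma+T_2\in[0,5T]$, its orbit is within $\rho/4$ of $\theta'$.

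Because $K$ is the $\omega$-limit set, the actual trajectory comes arbitrarily close to $\phi_{-T_1}q$ at arbitrarily late times. So there is $s\ge2\ell$ with
\[
|\theta(s)-\theta(2\ell)|\le\rho/2,\qquad |\theta(s+S)-\theta'|\le\rho/2 .
\]
By (\ref{growth}) and (\ref{jump}), $M(s+S)\le1+2B\ell+2\ell+5BT$.

Let $t_s$ be the largest of the finitely many times $s+S$. It depends neither on the noise nor on the output map. If $t\ge t_s$ and $\theta(t)\in K_T$, then $\theta(t)$ is within $\rho$ of one of the points $\theta(s+S)$. A second use of (\ref{jump}) gives $M(t)\le C\ell$, which implies (\ref{rate}).

\emph{4) Conclusion.} For a basic set, $K_0=K_T=K$, and (i) follows. In case (ii), almost every trajectory has $K$ as its $\omega$-limit set. By Birkhoff's theorem it satisfies (\ref{visit}) for all large $\ell$, and for every $\ell$ it spends the fraction $\mu(K_T)$ of its time in $K_T$. Ergodicity gives $\mu(K_T)=\mu(\phi_{[0,T]}K_0)\to1$. $\blacksquare$

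\bigskip
The next theorem shows that none of the logarithms can be removed, and that linear time-invariant filtering cannot replace the table.

\emph{Theorem 3:} Let Assumptions 1 and 2 hold.

(i) For (\ref{chain}) or (\ref{ins}), let $K$ be a basic set and let $N\ge1$. There is $c>0$ with the following property. For each small $\eps$ there is a second output map, within $\eps^{1/2}$ of the given one in $C^N$ and with the same $\xi(0)$, such that every estimator satisfies, for each $j$,
\[
\limsup_{t\to\infty}|x_j(t)-\xi_j(t)|\ge c\,\eps\log^j(1/\eps)
\]
for one of the two maps and some admissible noise. The estimator may be noncausal and may know $f$, $\theta(\cdot)$ and both maps.

(ii) For (\ref{chain}), let $x_m(t)=\int_{[0,t]}H(ds)\,y(t-s)+b(t)$, where $H$ is a finite matrix-valued measure and $b(t)$ converges as $t\to\infty$. For any two ergodic probability measures $\mu,\mu'$ on $K$, even with $d=0$,
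\[
\limsup_{t\to\infty}|x_m(t)-\xi_m(t)|\ge\tfrac12\Big|\int P\,d\mu-\int P\,d\mu'\Big| .
\]
On a basic set, two periodic orbits make this bound positive for an open dense set of $P$.

\emph{Proof:} \emph{1) A perturbation hidden by the noise.} Choose distinct periodic orbits $O_0,\dots,O_{m+2}$ in $K$. For $i\ge1$, let $w_i$ be smooth with compact support, equal to one near $O_i$ and to zero near the other chosen orbits. Let $\kappa$ be a smooth step, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For $w=\sum_{i\ge1} c_iw_i$, define
\[
u(\theta)=\eps T^{m-1}\int_0^T\kappa'(s/T)\,w(\phi_{-s}\theta)\,ds .
\]
The conditions $X^iu(\theta(0))=0$, $0\le i\le m$, are $m+1$ linear equations in $m+2$ unknowns. Choose a solution with $\max|c_i|=c_{i_*}=1$. We have $\|w\circ\phi_{-s}\|_{C^{N+2}}\le Ce^{Cs}$. Taking $T$ to be a small fixed multiple of $\log(1/\eps)$ therefore gives $\|u\|_{C^{N+2}}\le\eps^{2/3}$ for small $\eps$.

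Along any orbit,
\begin{equation}\label{conv}
X^iu(\phi_tq)=\eps T^{m-1-i}\int_{\R}\kappa^{(i+1)}\Big(\frac{t-s}{T}\Big)w(\phi_sq)\,ds .
\end{equation}
Hence $|X^iu|\le C\eps T^{m-i}$ for $0\le i\le m+1$. By Proposition A, we can fix in advance an orbit in $K$ from $O_0$ to each $O_i$. Along the one leading to $O_{i_*}$, $w(\phi_sq)$ equals the unit step outside a fixed bounded interval. There (\ref{conv}) equals $\eps T^{m-i}\big(\kappa^{(i)}(t/T)+O(1/T)\big)$. No derivative of $\kappa$ vanishes identically, so
\begin{equation}\label{large}
\limsup_{t\to\infty}|X^{m-j}u(\theta(t))|=\max_K|X^{m-j}u|\ge c\,\eps T^j,\qquad j=1,\dots,m .
\end{equation}

\emph{2) The second output map.} For (\ref{chain}), take $\tilde P=P+ue$ with a unit vector $e$. The initial state is unchanged, the signal changes by $O(\eps)$, and $\xi_j$ changes by $(X^{m-j}u)e$.

For (\ref{ins}), take a unit vector $e\perp g$ and put $e'=(e\times g)/|g|^2$, so that $e'\times g=-e$. Define
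\[
Q=\exp\big((X^2u)[e']\big),\qquad \tilde{\mathcal R}=Q\mathcal R,\qquad \tilde P=QP+ue .
\]
The initial state is again unchanged. We have $XQ=O(\eps)$, $X^2Q=O(\eps)$ and $Qg-g=-(X^2u)e+O(\eps^2T^2)$. Thus $\tilde\omega-\omega=O(\eps)$ and
\[
\tilde\alpha-\alpha=\tilde{\mathcal R}^T\big(2(XQ)(XP)+(X^2Q)P+(X^2u)e+Qg-g\big)=O(\eps).
\]
The attitude changes by an amount comparable to $|X^2u|$. The velocity changes by $(Xu)e+O(\eps T)$, and the position by $ue+O(\eps T)$.

In both cases, multiply $u$ by a small fixed constant so that the signals differ by at most $\eps$. One measurement is then admissible for both maps, and (\ref{large}) with the triangle inequality proves (i).

\emph{3) Linear filters.} The integral of $a$ over any interval has norm at most $2B$. So the mean of the convolution term over any interval of length $T$ is $O(1/T)$, uniformly in the interval. The means of $x_m$ over long, late intervals therefore tend to $\lim b(t)$. On the other hand, the trajectory follows a $\mu$-typical orbit for arbitrarily long periods at arbitrarily late times. The means of $\xi_m$ over these periods tend to $\int P\,d\mu$. The same holds for $\mu'$, and the triangle inequality gives (ii). $\blacksquare$

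\section*{5. Computational analysis and an example}

\emph{1) Number of states}

The observer has at most $(1+4B/\delta)^{\ell\dim a}$ cells. In Theorem 1 this number is independent of the noise bound and of the time horizon. With (\ref{tune}) it is $\exp O(\log^2(1/\eps))$. If a value of $\ell_0$ in (\ref{embed}) is known, the filters with $i>\ell_0$ can be omitted without changing the proof of Theorem 2. The dimension is then polynomial in $1/\eps$. We show that polynomial growth cannot be avoided.

Say that an observer \emph{has $D$ states} if, for every $t_1$, its outputs after $t_1$ are determined by the later measurements and by a vector in $\R^D$ that depends continuously on $\xi(0)$ and on $y|_{[0,t_1]}$ in the uniform norm. This covers well-posed differential equations of order $D$, including time-varying ones.

\emph{Theorem 4:} Let Assumptions 1 and 2 hold for (\ref{chain}), let $K$ be a basic set, and let $\mathcal U$ be a $C^N$-neighbourhood of $P$, $N\ge1$. There is $\gamma>0$ such that the following holds for small $\eps$. If an observer with $D$ states satisfies $|x_m-\xi_m|<\eps^{1-\gamma}$ after a common finite time, for all maps in $\mathcal U$ and all admissible noises, then $D\ge\eps^{-\gamma}$.

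\emph{Proof:} We first find $\beta>0$ such that, for every small $\rho$, there are arbitrarily late intervals $I$ of length $\rho^{-\beta}$ with
\begin{equation}\label{sep}
t,t'\in I,\quad|\theta(t)-\theta(t')|\le\rho\quad\Longrightarrow\quad|t-t'|\le C\rho .
\end{equation}
In the horseshoe of Proposition A, take an orbit coded by a de Bruijn sequence, in which $2^\nu$ consecutive words of length $\nu$ are all different. Any two of the corresponding section points enter different cylinders within $\nu$ returns. Since the return map is Lipschitz, they are at least $e^{-C_1\nu}$ apart.

Consider the middle half of this orbit segment. If two of its points are within $2\rho$, flowing for a bounded time takes them to section points within $C_2\rho$ of each other, with flow times differing by $O(\rho)$. Choose the largest $\nu$ with $C_2\rho<e^{-C_1\nu}$. The two section points must then be the same crossing, so the original times differ by $O(\rho)$. The middle half lasts at least $c2^\nu\ge\rho^{-\beta}$ for a suitable $\beta$. The actual trajectory follows it within $\rho/2$ at arbitrarily late times, which gives (\ref{sep}).

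Choose $I=[t_1,t_1+\rho^{-\beta}]$ after the common settling time. The speed $|f|$ is bounded below near $K$. By (\ref{sep}), the normal discs of radius $c\rho$ along $\theta(I)$ are therefore disjoint. On the tube they form, the time coordinate and the normal displacement have derivatives bounded independently of $\rho$. Multiplying by a cutoff in the normal displacement, we extend any smooth $b$ supported in the interior of $I$ to a function $u_b$, linear in $b$, with
\[
u_b(\theta(t))=b(t)\ \text{ on } I,\qquad \|u_b\|_{C^N}\le C\rho^{-N}\|b\|_{C^N}.
\]

Put $\Delta=\eps^{1-\gamma}$, $\rho=C_3\Delta^{1/N}$ and $T=C_3(\Delta/\eps)^{1/m}$, with $C_3$ large. Place in $I$ disjoint smooth bumps $b_1,\dots,b_J$, each a rescaling of a fixed bump to height $\Delta$ and width $T$. We can take
\[
J\ge c\,\eps^{-(1-\gamma)\beta/N+\gamma/m}\ge\eps^{-\gamma}
\]
if $\gamma$ is small. For $\sigma\in\R^J$ with $\max|\sigma_i|=1$, let $b=\sum\sigma_ib_i$. Fix a unit vector $e$. Then $P+u_be\in\mathcal U$ and $|b^{(m)}|\le\eps$. Use this output map with the noise $-b^{(m)}e$ on $I$ and zero noise elsewhere.

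The measurement on $I$ does not depend on $\sigma$, and the observer state at $t_1$ is continuous in $\sigma$. If $D<J$, the Borsuk--Ulam theorem gives a pair $\pm\sigma$ with the same state. The two estimates then coincide on $I$, while the positions differ by $2\Delta$ at some time in $I$. This contradicts the assumed accuracy, so $D\ge J$. $\blacksquare$

\bigskip
\emph{2) Integration of a Lorenz signal}

The hypotheses can be checked by hand for a particle carried by the Lorenz flow
\[
\dot\theta_1=10(\theta_2-\theta_1),\qquad
\dot\theta_2=28\theta_1-\theta_2-\theta_1\theta_3,\qquad
\dot\theta_3=\theta_1\theta_2-\tfrac83\theta_3 .
\]
Take (\ref{chain}) with $P(\theta)=\theta$ and any $m$. The case $m=2$ is a non-rotating three-axis accelerometer. The attractor $K$ is the support of a hyperbolic SRB measure $\mu$ and contains exactly one equilibrium, the origin [19, 20].

First, a backward orbit in $K$ on which $\theta_1+\theta_2$ equals a constant $\sigma$ must be the origin. Indeed, $\dot\theta_1=10(\sigma-2\theta_1)$, and boundedness in backward time makes $\theta_1$ and $\theta_2$ constant. The third equation then makes $\theta_3$ constant.

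Suppose that two points of $K$ have the same past signal. Their backward orbits differ by a bounded polynomial, hence by a constant $b$. The first and third equations give
\[
b_1=b_2,\qquad b_1(\theta_1+\theta_2+b_1)=\tfrac83b_3 .
\]
If $b\ne0$, then $b_1\ne0$, so $\theta_1+\theta_2$ is constant on both orbits. Both are then the origin, a contradiction. Thus $P$ is distinguishing.

If observability failed, a nonzero solution of $\dot v=Df(\phi_t\theta)v$ would be a polynomial for $t\le0$. Its leading coefficient $b\ne0$ would satisfy $Df\,b=0$ on the $\alpha$-limit set of $\theta$. This gives $b_1=b_2\ne0$ and $b_1(\theta_1+\theta_2)=\frac83b_3$ on that set, which must therefore be the origin. But $Df(0)$ is invertible. Hence $P$ is observable.

For $\mu$-almost every initial state, Theorem 1 now gives any prescribed position accuracy for all time under small enough noise. For $m=2$, Theorem 2(ii) gives the position error $O(\eps\log^2(1/\eps))$ outside a fraction of the time that tends to zero with $\eps$. In contrast, invariance of $\mu$ gives $\int\theta_3\,d\mu=\frac38\int\theta_1^2\,d\mu$. Compare $\mu$ with the point mass at the origin in Theorem 3(ii). Every stable linear time-invariant filter then has an ultimate position error of at least $\frac3{16}\int\theta_1^2\,d\mu>0$, even without noise.

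\section*{6. Conclusions}

For a bounded asymmetric motion with a known initial state and sufficiently small noise, repeated integration and strapdown navigation can be carried out without drift from the measured signal alone. For generic outputs of hyperbolic chaotic motions, the optimal ultimate error of the $j$-fold integral has the order $\eps\log^j(1/\eps)$, and ignorance of the dynamics does not change this order. The observer is large, as Theorem 4 shows it must be to attain this accuracy uniformly, and it has not been tested numerically. The settling time in Theorem 2 depends on the trajectory and is not estimated here.

\end{document}
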